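# Sharp conditions on the weights of a parallel algorithm for monotone operators

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the iteration that averages $N$ forward-backward operators with a common fixed point in a Hilbert space. The step sizes obey the usual restriction, and the weights at step $n$ are bounded below by $a_n$. For $N\ge 24$ and nonincreasing $\{a_n\}$, we determine exactly when convergence is guaranteed. The condition for weak convergence is $\inf a_n>0$ for general monotone operators, $\liminf a_n\log n>0$ for gradients and subdifferentials, and $\liminf a_n\log^2n>0$ for projections onto closed convex sets. For projections onto closed subspaces, the condition for strong convergence is $\sum\sqrt{a_n}/n=\infty$. All four conditions are sufficient for every $N$.

**MSC:** 47H05; 47H09; 47J25

**Keywords:** maximal monotone operator; resolvent; parallel projection method; vanishing weights; weak convergence

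## 1 Introduction

Many problems in image reconstruction and optimization ask for a point that meets finitely many requirements, each of which is easy to handle alone. A parallel algorithm applies one operator for each requirement and averages the results. The weights may change from step to step, and a basic question is how unequal they may become. For projections in finite dimensions, it is enough that the weights of each operator have a divergent sum [1]. In infinite dimensions, the standard weak convergence theorems keep the weights away from zero [2–4].

This paper locates the boundary between these two conditions. Suppose that there are $N\ge24$ operators with a common fixed point, and that their weights at step $n$ are at least $a_n$, where $\{a_n\}$ is nonincreasing. Under the usual restriction on the step sizes, convergence holds for all such operators and weights exactly under the following conditions.

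| Operators | Convergence | Condition |
|---|---|---|
| General monotone operators | weak | $\inf a_n>0$ |
| Gradients and subdifferentials | weak | $\liminf a_n\log n>0$ |
| Projections onto closed convex sets | weak | $\liminf a_n\log^2 n>0$ |
| Projections onto closed subspaces | strong | $\sum\sqrt{a_n}/n=\infty$ |

Sufficiency holds for every $N$, and in the first line it is known. To our knowledge, the other seven implications are new.

Most of the work lies in necessity. There a fixed number of operators must imitate arbitrarily many, although none of them may ever be left out. We achieve this by letting the frequencies at which the weights oscillate select the operator being imitated.

Section 2 reviews earlier work and develops the tools. Section 3 contains the main theorem and its consequences.

## 2 Preliminaries

Throughout, $H$ is a real Hilbert space and $t_+=\max\{t,0\}$. A mapping $A:H\to H$ is *$\nu$-inverse-strongly monotone*, where $\nu>0$, if
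$$\langle Ax-Ay,x-y\rangle\ge\nu\|Ax-Ay\|^2,\quad\forall x,y\in H.$$
The *resolvent* $J_B=(I+B)^{-1}$ of a maximal monotone operator $B$ is firmly nonexpansive. For a proper lower semicontinuous convex function $f$, the mapping $\operatorname{prox}_f=J_{\partial f}$ satisfies
$$\|\operatorname{prox}_fx-w\|^2\le\|x-w\|^2+2f(w)-2f(\operatorname{prox}_fx).\tag{2.1}$$
If $f$ is the indicator function of a closed convex set $C$, then $\operatorname{prox}_f$ is the metric projection $P_C$.

For $1\le m\le N$, let $A_m$ be $\nu_m$-inverse-strongly monotone and let $B_m$ be maximal monotone. We always assume that $\mathcal F=\bigcap_m(A_m+B_m)^{-1}(0)\neq\emptyset$. We consider the algorithm
$$x_1\in H,\qquad x_{n+1}=\alpha_{n,0}x_n+\sum_{m=1}^N\alpha_{n,m}T_{n,m}x_n,\qquad T_{n,m}=J_{r_{n,m}B_m}(I-r_{n,m}A_m),\tag{2.2}$$
under the following restrictions:

(a) $\alpha_{n,0}\ge0$, $\sum_{m=0}^N\alpha_{n,m}=1$, and $\alpha_{n,m}\ge a_n>0$ for $1\le m\le N$;

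(b) $0<c\le r_{n,m}\le d<2\nu_m$ for $1\le m\le N$.

In [4], Cho, Li and Kang proved weak convergence when $a_n$ is constant. Their algorithm also contains an asymptotically strictly pseudocontractive mapping, and (2.2) is the case in which that mapping is the identity [4, Corollary 3.4].

In [1], Aharoni and Censor proved that, for projections in finite dimensions, the conditions $\sum_n\alpha_{n,m}=\infty$ suffice. In Hilbert spaces, Tseng [5] and Bauschke and Borwein [2] used divergent-series conditions to obtain a weak cluster point in the solution set. This does not give convergence of the whole sequence.

In [6], Sakai proved strong convergence of products of finitely many orthogonal projections when each one recurs with bounded gaps. Paszkiewicz [7] and Kopecká and Müller [8] showed that unrestricted products can diverge in norm. For convex sets, Hundal [9] showed that even alternating projections can fail to converge in norm, and the same is true of averaged projections [10].

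Our examples borrow two ideas from these works. One is to turn a vector through many small angles, using a few operators to imitate many [7, 8]. The other is to follow a curve that tends weakly to zero [9]. Our sufficiency proofs compare the last iterate with earlier ones, a device of last-iterate analysis [11, 12].

We begin with standard facts; see [13, 14]. The last one follows from Hardy's inequality and the Cauchy-Schwarz inequality.

**Lemma 2.1**

(i) *If $\{\|x_n-z\|\}$ is nonincreasing for every $z\in\mathcal F$ and all weak cluster points of $\{x_n\}$ lie in $\mathcal F$, then $\{x_n\}$ converges weakly to a point of $\mathcal F$.*

(ii) *If $f:H\to[0,\infty)$ is convex and has an $L$-Lipschitz gradient, then $\|\nabla f\|^2\le2Lf$, the function $\sqrt f$ is $\sqrt{L/2}$-Lipschitz, and*
$$f(y)\ge f(x)+\langle\nabla f(x),y-x\rangle+\tfrac1{2L}\|\nabla f(x)-\nabla f(y)\|^2.$$

(iii) *If $t_k\ge0$, then $\sum_{k\ge1}\frac{t_k}{k}\sum_{i\le k}t_i\le2\sum_{k\ge1}t_k^2$.*

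Given unit vectors $u$ and $v$, the *gap* of a list of pairs $(w_1,w_1'),\dots,(w_T,w_T')$ from $u$ to $v$ is
$$\|w_1-u\|+\sum_{n<T}\|w_{n+1}-w_n'\|+\|v-w_T'\|.$$
The next lemma allows us to follow the iterates without computing them. It is a discrete relative of the Brezis-Ekeland principle [15].

**Lemma 2.2** *Let $f_m:H\to[0,\infty]$ be finitely many lower semicontinuous convex functions with $f_m(0)=0$. Let $\|x_1\|\le1$, and let*
$$x_{n+1}=\alpha_{n,0}x_n+\sum_m\alpha_{n,m}\operatorname{prox}_{f_m}x_n$$
*be convex combinations. Let the pairs $w_n$, $w_n'=w_n-\sum_{m\in I_n}\xi_{n,m}$, $1\le n\le T$, have gap $\Gamma$ from $u$ to $v$. Assume that*
$$\alpha_{n,m}\ge1/N\quad\text{and}\quad\langle\xi_{n,m},\cdot\rangle\le f_m/N+\varepsilon_{n,m},\qquad\forall m\in I_n.$$
*Then*
$$\|x_{T+1}-v\|^2\le\|x_1-u\|^2+2\Gamma+2\sum_{n,m}\alpha_{n,m}f_m(w_n)+\sum_n\sum_{m\in I_n}\bigl(2\varepsilon_{n,m}+N\|\xi_{n,m}\|^2\bigr).$$

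*Proof* Put $U(x,w)=\|x-w\|^2-\|w\|^2$ and $p_m=\operatorname{prox}_{f_m}x_n$. By (2.1) and the identity for the squared norm of a convex combination,
$$U(x_{n+1},w_n)-U(x_n,w_n)\le\sum_m\alpha_{n,m}\bigl(2f_m(w_n)-2f_m(p_m)-\|p_m-x_{n+1}\|^2\bigr).$$
Also $U(x_{n+1},w_n')-U(x_{n+1},w_n)=2\sum_{m\in I_n}\langle\xi_{n,m},x_{n+1}\rangle$. For $m\in I_n$, we have
$$2\langle\xi_{n,m},x_{n+1}\rangle\le\alpha_{n,m}\bigl(2f_m(p_m)+\|p_m-x_{n+1}\|^2\bigr)+2\varepsilon_{n,m}+N\|\xi_{n,m}\|^2.$$
Every $\operatorname{prox}_{f_m}$ fixes $0$, so $\|x_n\|\le1$ and $U(x_n,\cdot)$ is $2$-Lipschitz. Summing over $n$ gives the result. □

Let $u,v$ be unit vectors in a finite-dimensional Hilbert space $X$, and let $0<\delta\le1$. A *plan of accuracy $\delta$ from $u$ to $v$* consists of vectors $\ell_1,\dots,\ell_J\in X$, numbers $\sigma_1,\dots,\sigma_J>0$, and segments $[z_q,z_q']$ with labels $j(q)$, $1\le q\le Q$, such that:

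(P1) $z_q'=z_q-\tau_q\sigma_{j(q)}\ell_{j(q)}$, where $\tau_q\ge0$ and $\sum_q\tau_q\le\frac12$;

(P2) for $z\in[z_q,z_q']$, we have $|\langle\ell_{j(q)},z\rangle|\le\delta$, and $|\langle\ell_j,z\rangle|\le4$ for all $j$;

(P3) the pairs $(z_q,z_q')$ have gap at most $\delta$ from $u$ to $v$.

A plan uses $J$ directions, one at a time. The next lemma selects among them with only six switches. In this section, $\lesssim$ denotes an inequality up to an absolute constant.

**Lemma 2.3** *Let a plan be given. Let $D=\lceil\sqrt J\rceil$, and let $R\ge2$ be a power of two that bounds $J$, $Q$, $1/\delta$ and all $\sigma_j$, $\|\ell_j\|$. Let $T\ge R^{4^{2D+1}}$ be a power of two. Then there are vectors $g_{j,h}\in X\oplus\mathbb R^{5J}$ $(1\le j\le J$, $1\le h\le6)$ and, for $1\le n\le T$, points $w_n$, labels $j_n$, sets $O_n\subset\{1,\dots,6\}$ and numbers $\beta_n\in[0,2]$ with the following properties.*

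(i) *The $X$-component of $g_{j,h}$ is $\ell_j$ if $h=1$ and $0$ otherwise. The $X$-component of $w_n$ lies on a segment with label $j_n$.*

(ii) *We always have $|\langle g_{j,h},w_n\rangle|\le4$. If $h\in O_n$, this quantity is at most $2\delta$ for $j=j_n$ and is zero for $j\ne j_n$.*

(iii) *Put $\xi_{n,h}=\beta_n\sigma_{j_n}g_{j_n,h}/T$ and $w_n'=w_n-\sum_{h\in O_n}\xi_{n,h}$. The pairs $(w_n,w_n')$ have gap $\lesssim\delta$ from $u$ to $v$, and $\sum_n\sum_{h\in O_n}\|\xi_{n,h}\|^2\lesssim\delta$.*

*Proof* Give the labels distinct addresses $(i_1(j),i_2(j),i_3(j))$ with $1\le i_1,i_2\le D$ and $i_1+i_2+i_3=2D+1$. Put $\eta_i=R^{-4^{i+1}}$. Then $\eta_1=R^{-16}$, $\eta_{i+1}=\eta_i^4$ and $T\ge\eta_{2D-1}^{-4}$.

Let $e_{j,h}$, $1\le h\le5$, be the standard basis of $\mathbb R^{5J}$. Set $\eta_{j,2b-1}=\eta_{i_b(j)}$ for $b=1,2,3$, and $\eta_{j,2}=\eta_{j,4}=\eta_1$. Define
$$\zeta_{j,0}=\ell_j,\qquad\zeta_{j,h}=e_{j,h}/\eta_{j,h}\ \ (1\le h\le5),\qquad\zeta_{j,6}=0,\qquad g_{j,h}=\zeta_{j,h-1}-\zeta_{j,h}.$$
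Thus $\sum_hg_{j,h}=\ell_j$.

Divide $[0,1)$ into $Q$ consecutive slots whose lengths $\bar\tau_q\ge\tau_q$ are positive multiples of $2\eta_1^3$. Consider slot $q$. Write $j=j(q)$ and $\beta=2\tau_q/\bar\tau_q$, and measure the time $t$ from the start of the slot. For $b=1,2,3$, call position $2b-1$ *active* when $\lfloor t/\eta_{i_b(j)}^3\rfloor$ is even, and call position $2b$ active otherwise.

Let $\theta_h(t)$ be $\beta\sigma_j$ times the amount of time in $[0,t)$ during which $h$ is active. Then
$$|\theta_h(t)-\beta\sigma_jt/2|\le R\eta_{i_b(j)}^3,\qquad h\in\{2b-1,2b\},$$
and $\theta_h(\bar\tau_q)=\tau_q\sigma_j$. Hence
$$\bar w(t)=z_q-\sum_h\theta_h(t)g_{j,h}$$
runs from $z_q$ to $z_q'$, and its $X$-component $z(t)$ moves monotonically along $[z_q,z_q']$. For $1\le h\le5$,
$$|\langle\zeta_{j,h},\bar w(t)\rangle|=|\theta_h(t)-\theta_{h+1}(t)|/\eta_{j,h}^2\le2R\eta_1\le\delta.$$
Together with (P2), this gives $|\langle g_{j,h},\bar w(t)\rangle|\le2\delta$ for all $h$.

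The addresses are distinct and have the same sum. So for each $j'\ne j$, we can fix $b$ with $i_b(j')>i_b(j)$. Let $h(j',t)$ be the inactive position in $\{2b-1,2b\}$, and put
$$w(t)=\bar w(t)+o(t),\qquad o(t)=\sum_{j'\ne j}\langle\ell_{j'},z(t)\rangle\sum_{1\le h<h(j',t)}\eta_{j',h}e_{j',h}.$$
Then $\langle g_{j',h},w(t)\rangle$ equals $\langle\ell_{j'},z(t)\rangle$ for $h=h(j',t)$ and vanishes for all other $h$.

Let $w_n,j_n,O_n,\beta_n$ be the values of $w$, $j$, the active set and $\beta$ at the point $(n-1)/T$ of $[0,1)$. This proves (i) and (ii).

All switching times are multiples of $1/T$. Therefore the gap exceeds that of the plan only through $o$, which contributes in three ways.

- Since $\|o\|\le20J\eta_1$, the ends of the slots contribute at most $40R^2\eta_1$.
- The segments have total length at most $R^2$, so the motion of $z(t)$ contributes at most $5R^4\eta_1$.
- A change of $h(j',t)$ moves $o$ by at most $4\eta_{i_b(j')}\le4\eta_{i_b(j)}^4$. It occurs at most $\bar\tau_q\eta_{i_b(j)}^{-3}$ times in slot $q$. These changes contribute at most $4R\eta_1$.

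So the gap is $\lesssim\delta$. Finally, $\|g_{j,h}\|\le3/\eta_{2D-1}$, whence $\sum\|\xi_{n,h}\|^2\lesssim R^2\eta_{2D-1}^{-2}/T\le\delta$. □

We call the output of Lemma 2.3 a *program of length $T$*, and we call the $g_{j,h}$ its *links*. The next lemma provides programs that turn a vector through a right angle.

**Lemma 2.4** *There are absolute constants $K_0,k_*$ with the following property. Let $u,v$ be orthonormal and $k\ge k_*$. For some $L$, there is a plan in $\operatorname{span}\{u,v\}\oplus\mathbb R^L$ from $u$ to $v$, of accuracy $K_0k^{-2}$ and with $\sum_j\sigma_j\le K_0$, that yields a program of length $2^k$.*

*The components of the $\ell_j$ in $\operatorname{span}\{u,v\}$ have norm at most $1$. At every point of the segments, this component has norm at most $2$ and the $u$-coordinate is nonnegative.*

*Proof* Choose $M=2^L\in[k^2,2k^2)$ and put $\pi_i=2^{L-i}/(M-1)$ for $1\le i\le L$. With $e_i$ the standard basis of $\mathbb R^L$, we use the $2L+1$ vectors
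$$\ell_0=M^3\sum_i\pi_ie_i,\qquad\ell_{i,1}=u-M^3e_i,\qquad\ell_{i,0}=-v-M^3e_i.$$

For $0\le l<M$, write $\theta=l/(M-1)=\sum_i\pi_ib_i$ with binary digits $b_i$. Let $p_l$ be the unit vector in the direction of $(1-\theta)u+\theta v$. The vector
$$d_l=\ell_0+\sum_i\pi_i\ell_{i,b_i}=\theta u-(1-\theta)v$$
is orthogonal to $p_l$. For $l<M-1$, choose $t_l>0$ so that $p_l-t_ld_l$ lies on the ray through $p_{l+1}$. Then $t_l\lesssim M^{-1}$ and $\|p_l-t_ld_l-p_{l+1}\|\lesssim M^{-2}$.

Put $\hat p_l=p_l+M^{-3}\sum_ic_ie_i$, where $c_i=\langle u,p_l\rangle$ if $b_i=1$ and $c_i=-\langle v,p_l\rangle$ if $b_i=0$. This point is orthogonal to $\ell_0$ and to every $\ell_{i,b_i}$. Starting from $\hat p_l$, perform $M^6$ rounds. In each round, subtract in succession
$$t\ell_0,\ t\pi_1\ell_{1,b_1},\ \dots,\ t\pi_L\ell_{L,b_L},\qquad t=t_lM^{-6}.$$
These moves, for $l=0,\dots,M-2$, are the segments of the plan.

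A complete round subtracts $td_l$. During the rounds, the planar component and the numbers $\langle M^3e_i,\cdot\rangle$ stay within $O(1/M)$ of their values at $\hat p_l$. The $u$-coordinate decreases to a nonnegative value. For large $k$, this gives (P2) and the last assertion. The gap is $\lesssim M(M^{-2}+\sqrt LM^{-3})\lesssim1/M$.

Take $\sigma_0=\sigma$ and $\sigma_{i,b}=\sigma\sqrt{\pi_i}$. Since $\sum_i\sqrt{\pi_i}\lesssim1$ and $\sum_lt_l\lesssim1$, condition (P1) holds for an absolute constant $\sigma$, and the sum of the $\sigma_j$ is bounded.

In Lemma 2.3, we have $D\lesssim\sqrt{\log k}$ and may take $R\lesssim M^8$. Thus $4^{2D+1}\log_2R\le k$ for large $k$, and $T=2^k$ is allowed. □

Our weakly divergent sequences will travel again and again along the following polygon.

**Lemma 2.5** *In a separable Hilbert space $H_0$, there is a weakly null sequence $\{y_k\}_{k\ge0}$ with $y_0\ne0$, $y_{k+1}\ne y_k$ and $\|y_k\|\le\frac12$ such that*
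$$\langle y_{k+1}-y_k,y\rangle\ge0\quad\text{whenever }y\in[y_l,y_{l+1}]\text{ and }l\equiv k\pmod3.$$

*Proof* Suitably normalized translates of a Gaussian give a curve $\gamma$ in $L^2(\mathbb R)$ with $\langle\gamma(t),\gamma(t')\rangle=e^{-(t-t')^2}$. For $i\ge1$, let $t_{i+1}=t_i+1/i$ and $\rho_{i+1}=\rho_ie^{2/i^2}$, where $t_1=0$ and $\rho_1>0$ is so small that $\rho_i\le\frac14$ for all $i$. The vectors $b_i=\rho_i\gamma(t_i)$ tend weakly to zero, and $\langle b_{i+1}-b_i,b_j\rangle>0$ for $j\ge i$. For such $j$, let $\mu_{ij}>0$ be the minimum of $\langle b_{i+1}-b_i,\cdot\rangle$ on $[b_j,b_{j+1}]$.

Define $G$ on $\mathbb Z/3\mathbb Z$ by $G(1)=-1$, $G(0)=-2$, $G(-1)=-3$. Choose linearly independent vectors $c_{i,h}\in\ell^2$, $h\in\mathbb Z/3\mathbb Z$, with
$$\langle c_{i,h},c_{j,h'}\rangle=G(h-h'),\qquad j<i.$$
This is done inductively: solve the equations in the span of the earlier vectors and add a new orthogonal unit vector.

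Choose increasing multiples $n_i$ of $3$, and put $\varepsilon_i=n_i^{-2/3}$ and $\kappa_i=\varepsilon_i\max_h\|c_{i,h}\|$. If the $n_i$ grow fast enough, then $\kappa_i$ decreases, $\kappa_i\le4^{-i}$, and
$$2\kappa_i\kappa_j\le\mu_{ij}/n_i\quad(j\ge i),\qquad\varepsilon_i\varepsilon_j\ge1/n_i\quad(j<i).\tag{2.3}$$
In $H_0=L^2(\mathbb R)\oplus\ell^2$, let $\{y_k\}$ list the consecutive blocks
$$b_i+\frac h{n_i}(b_{i+1}-b_i)+\varepsilon_ic_{i,h},\qquad0\le h<n_i.$$

It remains to show that $\langle y_{k+1}-y_k,y_l\rangle\ge0$ when $l\equiv k$ or $l\equiv k+1\pmod 3$. Let $y_k$ lie in block $i$ and $y_l$ in block $j$. If $j\ge i$, the inner product is at least $\mu_{ij}/n_i-2\kappa_i\kappa_j$.

If $j<i$, its $L^2$-part is at least $-1/n_i$. Its $\ell^2$-part is $\varepsilon_j(2\varepsilon_i-\varepsilon')$ or $\varepsilon_j(3\varepsilon_i-2\varepsilon')$, where $\varepsilon'\in\{\varepsilon_i,\varepsilon_{i+1}\}$. Both numbers are at least $\varepsilon_i\varepsilon_j$. In each case, (2.3) finishes the proof. □

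## 3 Main results

**Theorem 3.1** *Let $N\ge24$, and let $\{a_n\}$ be a nonincreasing sequence in $(0,1/N]$. Consider the sequences generated by (2.2) in real Hilbert spaces, with $\mathcal F\ne\emptyset$ and under the restrictions* (a) *and* (b).

(i) *All of them converge weakly if and only if $\inf_na_n>0$.*

(ii) *All those in which every $A_m$ is the gradient of a convex function and every $B_m$ is a subdifferential converge weakly if and only if $\liminf_na_n\log n>0$.*

(iii) *All those in which $T_{n,m}=P_{C_m}$ for closed convex sets $C_m$ converge weakly if and only if $\liminf_na_n\log^2n>0$.*

(iv) *All those in which $T_{n,m}=P_{C_m}$ for closed subspaces $C_m$ converge strongly if and only if $\sum_n\sqrt{a_n}/n=\infty$.*

*Each condition is sufficient for every $N\ge1$, without monotonicity of $\{a_n\}$, and the limit then lies in $\mathcal F$. The counterexamples have $H$ separable, $A_m=0$ and $r_{n,m}=1$.*

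*Proof* Steps 1–4 prove sufficiency, and Steps 5–8 prove necessity.

**Step 1. Sufficiency in (i).** This is the argument of [3, 4]. Let $z\in\mathcal F$. Omitting indices, we have
$$\|Tx-z\|^2\le\|x-z\|^2-r(2\nu-r)\|Ax-Az\|^2-\|x-Tx-r(Ax-Az)\|^2.$$
So in all four cases $\{\|x_n-z\|\}$ is nonincreasing, and
$$\sum_nE_n<\infty,\qquad\text{where }E_n=\sum_{m=1}^N\alpha_{n,m}\|x_n-T_{n,m}x_n\|^2.\tag{3.1}$$

If $\inf a_n>0$, then $u_n=T_{n,m}x_n$ satisfies $x_n-u_n\to0$. The vectors $(x_n-u_n)/r_{n,m}-A_mx_n+A_mu_n$ belong to $(A_m+B_m)u_n$ and tend to zero. Since $A_m+B_m$ is maximal monotone, every weak cluster point lies in $\mathcal F$. Lemma 2.1(i) applies.

**Step 2. Sufficiency in (ii).** Let $A_m=\nabla\varphi_m$ and $B_m=\partial\psi_m$, and fix $z\in\mathcal F$. Transferring the linear function $\langle A_mz,\cdot\rangle$ from $\varphi_m$ to $\psi_m$ leaves $T_{n,m}$ unchanged. After adding constants, we may thus assume that $\varphi_m,\psi_m\ge0$ and that both vanish at $z$. Put
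$$\psi_m^{[r]}(x)=\min_u\bigl\{r\psi_m(u)+\tfrac12\|x-u\|^2\bigr\},\qquad\Phi_m=\varphi_m+\psi_m^{[1]},\qquad\Phi=\sum_m\Phi_m.$$
Then $\Phi$ is convex, its zero set is $\mathcal F$, and $\sqrt\Phi$ is Lipschitz.

Let $f$ be as in Lemma 2.1(ii), and let $0<rL\le1+\theta$ with $0\le\theta<1$. That lemma gives
$$\|x-r\nabla f(x)-y\|^2\le\|x-y\|^2+2r\bigl[f(y)+2\sqrt{f(x)f(y)}-(1-\theta)f(x)\bigr].$$
We apply this first to $u=x-r\nabla\varphi_m(x)$. We then apply it to $\operatorname{prox}_{r\psi_m}u=u-\nabla\psi_m^{[r]}(u)$, where the step and the Lipschitz constant are both $1$. Note that
$$\min\{1,r\}\psi_m^{[1]}\le\psi_m^{[r]}\le\max\{1,r\}\psi_m^{[1]},\qquad\psi_m^{[1]}(x)\le2\psi_m^{[1]}(u)+\frac{2d^2}{\nu_m}\varphi_m(x).$$
By Young's inequality, there is $K>0$, independent of $n,m,x,y$, such that
$$\|T_{n,m}x-y\|^2\le\|x-y\|^2+K\Phi_m(y)-K^{-1}\Phi_m(x).\tag{3.2}$$

Taking $y=z$ gives $\sum_na_n\Phi(x_n)<\infty$. Taking $y=x_k$ gives $\|x_n-x_k\|^2\le K(n-k)\Phi(x_k)$ for $k<n$. Since $\sqrt\Phi$ is Lipschitz, it follows that $\Phi(x_n)\le K'(n-k)\Phi(x_k)$ for a constant $K'$.

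Suppose that $a_k\ge\varepsilon/\log k$ for large $k$. Dividing by $n-k$ and summing over $n/2\le k<n$, we obtain, for large $n$,
$$\Phi(x_n)\log\frac n2\le\frac{K'\log n}{\varepsilon}\sum_{k\ge n/2}a_k\Phi(x_k).$$
Hence $\Phi(x_n)\to0$. As $\Phi$ is weakly lower semicontinuous, Lemma 2.1(i) applies.

**Step 3. Sufficiency in (iii).** Put $d_m(x)=\|x-P_{C_m}x\|$ and $\rho=\max_md_m$. Then $\rho$ is convex and $1$-Lipschitz, and $a_n\rho(x_n)^2\le E_n$. The variational characterization of the projection gives
$$\|P_{C_m}x-y\|^2\le\|x-y\|^2+2d_m(x)d_m(y).$$
Consequently,
$$\|x_{n+1}-y\|^2\le\|x_n-y\|^2+2\sqrt{E_n}\,\rho(y).\tag{3.3}$$

Suppose that $a_k\ge\varepsilon/\log^2k$ for large $k$. Fix a large $n$, and write $a=\varepsilon/\log^2n$ and $t_k=\sqrt{E_{n-k}}$ for $1\le k\le n/2$. Using (3.3) with $y=x_{n-k}$, we get
$$\rho(x_n)^2\le2\rho(x_{n-k})^2+2\|x_n-x_{n-k}\|^2\le\frac{2t_k^2}a+\frac{4t_k}{\sqrt a}\sum_{i\le k}t_i.$$
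Divide by $k$ and sum over $\sqrt n\le k\le n/2$. By Lemma 2.1(iii),
$$\frac{\log n}3\,\rho(x_n)^2\le\Bigl(\frac2{a\sqrt n}+\frac8{\sqrt a}\Bigr)\sum_{i\ge n/2}E_i.$$
Thus $\rho(x_n)\to0$ by (3.1), and Lemma 2.1(i) applies.

**Step 4. Sufficiency in (iv).** Now each $I-P_{C_m}$ is an orthogonal projection, so $|\langle x_i-x_{i+1},y\rangle|\le\sqrt{E_i}\,\rho(y)$. Taking $y=x_n$, we find for $k<n$ that
$$\|x_k-x_n\|^2\le\|x_k\|^2-\|x_n\|^2+2\omega_n,\qquad\omega_n=\sqrt{E_n/a_n}\,\sum_{i\le n}\sqrt{E_i}.$$
Lemma 2.1(iii) shows that $\sum_n\omega_n\sqrt{a_n}/n<\infty$. Hence $\omega_n\to0$ along a subsequence. Along it,
$$\limsup_n\|x_k-x_n\|^2\le\|x_k\|^2-\lim_i\|x_i\|^2.$$
The right side tends to zero as $k\to\infty$, so $\{x_k\}$ is a Cauchy sequence. The Cauchy-Schwarz inequality gives $\sum a_n=\infty$. Therefore $\liminf\rho(x_n)=0$, and the limit lies in $\mathcal F$.

**Step 5. A common setting for the counterexamples.** From now on, the constants in $\lesssim$ depend only on $N$.

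We shall construct convex functions $f_1,\dots,f_{12}\ge0$ that vanish at $0$. Their indices are called *colors*. Each $\operatorname{prox}_{f_m}$ occurs twice among the $N$ operators, and the remaining operators are the identity. At each step, some colors are *on*, and their operators have weight $1/N$. Every other operator has weight $a_n$, and the remainder is $\alpha_{n,0}$. Thus (a) holds and $0\in\mathcal F$.

The doubling lets us pass to projections. If $f(x)=\frac12\sum_i\langle g_i,x\rangle_+^2$, consider the closed convex cones
$$C^\pm=\{(x,t)\in H\oplus\ell^2:\ \pm t_i\ge\langle g_i,x\rangle\text{ for all }i\}.$$
Minimizing first over $t$ shows that
$$P_{C^+}(x,0)+P_{C^-}(x,0)=2(\operatorname{prox}_fx,0).\tag{3.4}$$
If $f(x)=\frac12\sum_i\langle g_i,x\rangle^2$, then (3.4) holds for the closed subspaces defined by $\pm t_i=\langle g_i,x\rangle$.

Let $p=1$ in cases (i) and (ii), and let $p=2$ in cases (iii) and (iv). Put $\phi_\lambda(t)=\lambda^{1-p}t_+^p$, except in case (iv), where $\phi_\lambda(t)=t^2/\lambda$. In all cases, $t\le\phi_\lambda(t)+\lambda$.

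The functions $f_m$ are assembled from countably many programs. Each program has its own copy of the space $\mathbb R^{5J}$ in Lemma 2.3 and, where relevant, of $\mathbb R^L$ in Lemma 2.4. These *private* spaces are orthogonal to everything else.

Each program receives a parameter $\lambda\ge\delta$. Its links in positions $2,\dots,6$ have colors $8,\dots,12$, respectively. Its first links $g_{j,1}$ will receive colors in $\{1,\dots,7\}$. Define $f_m$ as the sum of the terms
$$\frac{2N\sigma_j}T\,\phi_\lambda(\langle g_{j,h},\cdot\rangle)$$
over all links of color $m$ in all programs. Each $f_m$ is convex and lower semicontinuous, and (3.4) applies when $p=2$.

To *run* a program means to make $T$ steps, where at the $n$th step exactly the colors of the links $g_{j_n,h}$, $h\in O_n$, are on. For such a link, of color $m$, we have
$$\langle\xi_{n,h},\cdot\rangle\le f_m/N+2\lambda\sigma_{j_n}/T.$$
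Suppose that a program from $u$ to $v$ is run from time $t$, with $\|x_t\|\le1$ and $a_t\le a$. Any link of this program whose color is on has its position in $O_n$. Lemmas 2.2 and 2.3 therefore give
$$\|x_{t+T}-v\|^2-\|x_t-u\|^2\lesssim\lambda\Bigl(1+\max_j\sigma_j\Bigr)+a\lambda^{1-p}\sum_j\sigma_j+\Xi.\tag{3.5}$$
Here $\Xi$ is the part of the weighted sum of the values $f_m(w_n)$ that comes from the links of other programs. We call an increase in squared distance, as on the left of (3.5), a *cost*.

To *wait* at a unit vector $u$ means to keep all colors off. By Lemma 2.2 with $w_n=w_n'=u$, each such step costs $\lesssim a_n\sum_mf_m(u)$.

In all our programs, the nonprivate components of the $\ell_j$ have norm at most $1$, and those of the $w_n$ have norm at most $2$. A program that is not running contributes only through its first links. At any $w_n$ or waiting point, the sum of its terms is thus
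$$\lesssim\lambda^{1-p}T^{-1}\sum_j\sigma_j,\tag{3.6}$$
where the parameters are those of that program.

A program from Lemma 2.4 is called a *turn of level $k$*. Its first links have color $6$ if $k$ is even and color $7$ if $k$ is odd. For a turn, (3.6) is $\lesssim\lambda^{1-p}2^{-k}\lesssim k^22^{-k}$. A turn that is not running contributes nothing at points orthogonal to its plane $\operatorname{span}\{u,v\}$.

**Step 6. Necessity in (ii) and (iii).** Assume that $\liminf a_n\log^pn=0$. Take $H_0$ and $\{y_k\}$ from Lemma 2.5, and adjoin orthonormal vectors $u_s,v_s$, $s\ge1$, orthogonal to $H_0$. Let $\varepsilon_s=\varepsilon2^{-s}$, where $\varepsilon>0$ is small, and let $x_1=u_1$.

Stage $s$ will consist of a wait at $u_s$, a succession of turns from $u_s$ to $v_s$, and an excursion through $H_0$ from $v_s$ to $u_{s+1}$.

*The excursions.* We fix all of these first, independently of $\{a_n\}$. Since $y_k\rightharpoonup0$, orthogonalization gives indices $k_s\ge1$ and mutually orthogonal vectors $\tilde y_s\in H_0$ with $\|\tilde y_s\|\le\frac12$ and $\|\tilde y_s-y_{k_s}\|\le\varepsilon_s$. Put
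$$\Lambda_s(y)=y+\sqrt{1-\|y\|^2}\,v_s.$$
Excursion $s$ follows three curves on the unit sphere:

- the *entrance* $\Lambda_s([0,y_0])$, with color $4$;
- the image under $\Lambda_s$ of the polygon $y_0,\dots,y_{k_s}$, where the edge $[y_k,y_{k+1}]$ has color $1+(k\bmod3)$;
- the *exit*, which is the quarter circle from $\Lambda_s(\tilde y_s)$ to $u_{s+1}$, with color $5$.

The jump between the second and third curves costs $\lesssim\varepsilon_s$.

In each curve, inscribe $Q$ consecutive chords $[z_q,z_q']$ of length at most $\delta$, keeping the images of the vertices among the endpoints. This can be done with $Q\delta$ bounded as $\delta\to0$. Give each chord its own label and the color of its arc, and set
$$\ell_q=\frac{z_q-z_q'}{\|z_q-z_q'\|},\qquad\sigma_q=2Q\|z_q-z_q'\|,\qquad\tau_q=\frac1{2Q}.$$
This is a plan of accuracy $\delta$. Choose $\lambda=\delta$ so small that $\lambda(1+\max_q\sigma_q)\le\varepsilon_s$. Then apply Lemma 2.3 with $T$ so large that the expression in (3.6) is at most $2^{-s}$. Each first link receives the color of its chord.

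Suppose that $\ell$ belongs to one excursion and that $z$ lies on a chord of the same color in another. Then
$$\langle\ell,z\rangle\le0.\tag{3.7}$$
For colors $1,2,3$, this is Lemma 2.5. For color $4$, the $H_0$-components of $-\ell$ and $z$ are nonnegative multiples of $y_0$. For color $5$, the two exit planes are orthogonal.

By (3.7), only colors that are off contribute to $\Xi$ during an excursion. The other excursion programs contribute terms with a bounded sum. At most two turns will contribute, namely the one ending at $v_s$ and the one starting at $u_{s+1}$. So, if it is run while $a_n\le a$, excursion $s$ costs
$$\lesssim\varepsilon_s+K_sa,\tag{3.8}$$
where $K_s$ depends only on the three programs just fixed.

*The turns.* Suppose that the stages before $s$ have been scheduled. Choose $k_-\ge\max\{k_*,1/\varepsilon_s\}$. Let $n_s$ be a large time after the end of those stages, and put
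$$a=a_{n_s},\qquad k_+=\lceil2\log_2n_s\rceil>k_-.$$
Take orthonormal vectors
$$u_s=b_{k_++1},\ b_{k_+},\ \dots,\ b_{k_-}=v_s,$$
where the intermediate ones span new dimensions. Wait at $u_s$ until time $n_s$. Then, for $k=k_+,\dots,k_-$, run a turn of level $k$ from $b_{k+1}$ to $b_k$, with $\lambda_k=a^{1/p}+K_0k^{-2}$. Finally, run excursion $s$.

The only excursion links that involve $u_s$ are first links of the preceding exit. Their $u_s$-coordinates are negative. By Lemma 2.4, they contribute nothing during the wait or the turns. The wait therefore costs $\lesssim n_sk_+^22^{-k_+}$.

During turn $k$, the only other turns that contribute to $\Xi$ are its neighbors of levels $k\pm1$. The color of their first links is off. They contribute
$$\lesssim a2^k\lambda_{k\pm1}^{1-p}2^{-(k\pm1)}\lesssim a^{1/p}.$$
Excursion $s$ contributes only during the last turn, and then $\lesssim a2^{k_-}$. Summing (3.5) over the turns and using (3.8), we find that stage $s$ costs
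$$\lesssim\varepsilon_s+k_+a^{1/p}+(2^{k_-}+K_s)a+n_sk_+^22^{-k_+}.$$
By our assumption on $\{a_n\}$, we can choose $n_s$ so that this is $\lesssim\varepsilon_s$. None of these estimates depends on the later choices of $n_{s'}$.

For small $\varepsilon$, all the cost bounds sum to at most $\|y_0\|^2/9$. At the end of each entrance, $x_n$ is then within $\|y_0\|/3$ of $\Lambda_s(y_0)$, so $\langle x_n,y_0\rangle\ge\frac23\|y_0\|^2$. At the end of each exit, $x_n$ is within $\|y_0\|/3$ of $u_{s+1}$, so $\langle x_n,y_0\rangle\le\frac13\|y_0\|^2$. Hence $\{x_n\}$ does not converge weakly.

**Step 7. Necessity in (i).** Assume only that $a_n\to0$. Keep the excursions and the layout of the stages from Step 6, but remove the turns. The ten remaining colors use twenty operators. We add three linear ones.

For $k_-\le k\le k_+$ in stage $s$, let $S_{s,k}$ vanish on $\{b_k,b_{k+1}\}^\perp$ and satisfy
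$$S_{s,k}b_{k+1}=-\pi N2^{-k-1}b_k,\qquad S_{s,k}b_k=\pi N2^{-k-1}b_{k+1}.$$
Let $B'$ and $B''$ be the sums of all $S_{s,k}$ with $k$ even and odd, respectively, and let $B'''=-B'-B''$. These operators are bounded and skew, hence maximal monotone.

In place of turn $k$, make $2^k$ steps. Give weight $a_n+1/N$ to the resolvent of the one of $B',B''$ that contains $S_{s,k}$, and weight $a_n$ to all other operators. This is compatible with (a) when $n_s$ is large. At all other times, the three resolvents have weight $a_n$.

Let $x$ lie on the quarter circle from $b_{k+1}$ to $b_k$. For each of the three operators,
$$J_Bx=x-Bx+J_BB^2x,\qquad\|B^2x\|\lesssim4^{-k}.$$
Unless $k=k_-$, every $f_m$ vanishes at $x$, so its proximal mapping fixes $x$. Since $B'+B''+B'''=0$, one step sends $x$ to $x-S_{s,k}x/N$ with an error $\lesssim4^{-k}$. Up to an error of the same order, this is the rotation of $x$ through the angle $\pi2^{-k-1}$. For $k=k_-$, there is a further error $\lesssim a$ per step.

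All steps are nonexpansive, so the errors add. Their sum over the levels is $\lesssim2^{-k_-}+a2^{k_-}$. The wait gives an error $\lesssim n_s2^{-k_+}$. During an excursion, replacing the three new resolvents by the identity changes each step by at most $3a$, and after this replacement (3.8) applies.

All distances involved are at most $2$, so these errors also bound the costs, up to a constant. With a larger $K_s$, stage $s$ costs
$$\lesssim\varepsilon_s+(2^{k_-}+K_s)a+n_s2^{-k_+}.$$
This is $\lesssim\varepsilon_s$ for large $n_s$, and we conclude as in Step 6.

**Step 8. Necessity in (iv).** Assume that $\sum\sqrt{a_n}/n<\infty$. By monotonicity, $\sum_l\sqrt{a_{2^l}}<\infty$. Put
$$\bar a_k=2^{-k}\sum_{n<2^{k+2}}a_n,\qquad\lambda_k=\sqrt{\bar a_k}+K_0k^{-2}.$$
Then $a_{2^k}\le\bar a_k$ and $\sqrt{\bar a_k}\le\sum_{l\le k+1}2^{(l-k)/2}\sqrt{a_{2^l}}$. In particular, $\sum_k\lambda_k<\infty$.

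Let $k_0\ge k_*$, let $\{b_k\}_{k\ge k_0}$ be orthonormal, and let $x_1=b_{k_0}$. Wait until time $2^{k_0}$. For each $k\ge k_0$, run a turn of level $k$ from $b_k$ to $b_{k+1}$, with parameter $\lambda_k$, during the steps $2^k\le n<2^{k+1}$.

Apart from $\Xi$, turn $k$ costs $\lesssim\lambda_k+a_{2^k}/\lambda_k\lesssim\lambda_k$. When it is not running, its links contribute only during turns $k\pm1$ or the initial wait. At those times, $n<2^{k+2}$ and the color of its first links is off. By (3.6), their total contribution is $\lesssim\bar a_k/\lambda_k\le\lambda_k$.

The total cost is thus $\lesssim\sum_{k\ge k_0}\lambda_k$. For large $k_0$, we get $\|x_{2^k}-b_k\|\le\frac12$ for all $k\ge k_0$. Since $\|b_k-b_{k+1}\|=\sqrt2$, the sequence does not converge strongly. By (3.4), it is generated by projections onto closed subspaces. □

Part (i) shows that the restriction on the weights in [4] cannot be relaxed.

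**Corollary 3.2** *Let $N\ge24$, and let $\{a_n\}\subset(0,1/N]$ decrease to zero, however slowly. Then there are $N$ maximal monotone operators on $\ell^2$ with a common zero, and weights satisfying* (a)*, for which (2.2) with $A_m=0$ and $r_{n,m}=1$ generates a sequence that does not converge weakly.*

Part (iii) shows that the theorem of Aharoni and Censor fails in Hilbert spaces, even for weak convergence and with weights far larger than it requires.

**Corollary 3.3** *For every $\theta>2$, there are $24$ closed convex cones in $\ell^2$ and weights*
$$\alpha_{n,m}\ge\frac1{24\log^\theta(n+2)},\qquad1\le m\le24,$$
*for which the parallel projection method generates a sequence that does not converge weakly. If instead $\alpha_{n,m}\ge\varepsilon/\log^2(n+2)$ for some $\varepsilon>0$, then, for any finite family of closed convex sets with a common point, the method converges weakly to such a point.*

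**Remark 3.4** The term $\alpha_{n,0}x_n$ is not responsible for the counterexamples. For $N\ge25$, its weight can be given to an operator equal to the identity. Some restriction on $N$ is needed for necessity, since the iteration with a single projection always converges. We have not determined the least $N$ for which each condition is necessary.
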